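# Liquidity versus Clairvoyance in Trade Execution with Finite Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who can trade only at the jump times of a Poisson process and at a deadline, and who pays a convex cost for each block. By which factor must the intensity be raised so that her expected cost is at most that of a clairvoyant seller in the original market? We show that one factor suffices for all increasing convex costs, all inventories and all horizons, and we determine the smallest such factor. It is $\kappa^*\approx2.185$, given by an integral involving the survival probability of a Poisson branching process. It is attained by a randomized policy which does not depend on the cost function. For long horizons we also find the second-order term of the liquidity needed in the worst case. We give applications to risk-averse sellers and to sequential allocation.

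**Keywords:** Trade Execution, Piecewise Deterministic Markov Processes, Prophet Inequality, Resource Augmentation.

**AMS 2020 subject classification:** Primary 90C40, Secondary 60E15, 60F10, 91G10

## 1 Introduction

This paper is concerned with the dark pool model of Bayraktar and Ludkovski [7], which Bäuerle and Rieder [6] treat as a controlled Piecewise Deterministic Markov Process (PDMP). An agent sells shares in blocks at Poisson times, and whatever remains at the deadline is sold at once. Since costs are convex she would like to split her inventory evenly, but she does not know into how many parts. Two things would help her: knowing the trading times in advance, and having more of them. We determine the worst-case rate of exchange between the two.

Let $\zeta(\mu)$ be the survival probability of a Galton–Watson process with Poisson offspring of mean $\mu$, and put

$$\kappa^*:=\min_{\eta\ge1}\Big\{\eta+\int_0^1\frac{\log(1/u)}{\zeta(\eta/u)}\,du\Big\}.\tag{1}$$

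There are two main results. Theorem 1 states that an agent with intensity $\kappa^*\lambda$ can match the expected cost of a clairvoyant agent with intensity $\lambda$. This holds for every horizon and every inventory, and a single randomized policy achieves it for all increasing convex costs. Theorem 2 states that no smaller factor works uniformly. More precisely, if the clairvoyant agent expects $n$ trading times, then for the worst cost function and inventory the ordinary agent needs an expected number of

$$\kappa^*n-(1+o(1))\sqrt{2\eta^*n\log n},\qquad n\to\infty,$$

where $\eta^*$ is the minimizer in (1). Theorem 2 also shows that at equal intensities the ratio of the two costs is unbounded over the class of convex costs.

The closest earlier work is [7]. There a clairvoyant seller gives a lower bound for the value function (Lemma 2.1), and policies with a constant block size give an upper bound (Lemma 2.2). Structural properties of the optimal policy are proved in [6, 7]. The idea of compensating for missing information by additional resources is known from auctions [10] and from scheduling [12]. For optimal stopping it is studied under the name *competition complexity* in [8, 9] and, with costs, in [3]. In the classical single-choice problem no finite factor matches the prophet exactly [9], and a fraction $1-\varepsilon$ of the prophet's value requires a factor of order $\log\log(1/\varepsilon)$ [8, 9]. Prophet inequalities with equal resources are given in [15] for a divisible good with monomial costs and in [2] for random horizons. We are not aware of an earlier finite factor for the execution problem.

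Some of our tools are borrowed. Treating all convex costs at once by majorization is classical (see e.g. [11]). Our policy is driven by the running maximum of a process without upward jumps, an idea familiar from the Azéma–Yor embedding [4] and from ruin problems with tax [1]. The lower bound rests on the change of measure argument of large deviations theory.

Section 2 contains the model. In Section 3 we construct the policy and prove both main theorems. Section 4 treats a risk-averse seller and an allocation problem without a closing sale.

## 2 Trade Execution with and without Clairvoyance

An agent holds $x\in\mathbb N$ shares. A *cost function* is an increasing convex function $C:\mathbb N_0\to\mathbb R_+$ with $C(0)=0$. Monotonicity and convexity are meant in the weak sense, so the cost functions of [6, 7] are included.

The problem depends on the intensity $\lambda$ and the horizon $T$ only through $s=\lambda T$. We therefore fix a Poisson process $(N_t)_{t\ge0}$ with rate one and jump times $T_1<T_2<\dots$, and let the horizon $s$ vary. A *policy* sells $a_i\in\mathbb N_0$ shares at time $T_i\le s$, where $a_i$ is a measurable function of $T_1,\dots,T_i$ and $a_1+\dots+a_i\le x$. The remaining $a_{N_s+1}$ shares form the *closing sale* at time $s$. The value function is

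$$V_C(s,x):=\inf\,\mathbb E\Big[\sum_{i=1}^{N_s+1}C(a_i)\Big],$$

where the infimum is over all policies. A *randomized* policy may also use a random variable independent of $(N_t)$. By conditioning on this variable we see that randomization does not change the value. Moreover $V_C(s,x)$ is decreasing in $s$, because an initial time interval can be ignored.

Every cost function can be written as

$$C(a)=\sum_{k=0}^\infty\gamma_k(a-k)^+,\qquad\gamma_k\ge0.\tag{2}$$

If $a_1+\dots+a_j=x$, then $\sum_i(a_i-k)^+\ge(x-kj)^+$, with equality for all $k$ when the $a_i$ differ by at most one. Hence the least cost of selling $x$ shares in $j$ blocks is

$$H_C(j,x)=\sum_{k=0}^\infty\gamma_k(x-kj)^+.\tag{3}$$

A *clairvoyant* agent with real horizon $n>0$ knows her number $M:=N_n+1$ of sales in advance. Her expected cost is

$$P_C(n,x):=\mathbb E\,H_C(M,x)\le V_C(n,x).$$

The quantity we want to determine is

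$$K(n):=\inf\{s\ge0\mid V_C(s,x)\le P_C(n,x)\text{ for all }x\in\mathbb N\text{ and all cost functions }C\}.$$

## 3 Solution via a Piecewise Deterministic Lag Process

We first remove $x$ and $C$ from the problem. A *plan* on $[0,s]$ is defined like a policy, except that it sells real fractions $y_1,\dots,y_{N_s+1}\ge0$ with sum one. We say that it *dominates* the clairvoyant agent with horizon $n$ if

$$G(\theta):=\mathbb E\sum_{i=1}^{N_s+1}(y_i-\theta)^+\ \le\ g(\theta):=\mathbb E(1-\theta M)^+,\qquad0\le\theta\le1.\tag{4}$$

**Lemma 1.** *If a plan satisfies (4), then for every $x$ there is a randomized policy on $[0,s]$ whose expected cost is at most $P_C(n,x)$ for all cost functions $C$.*

*Proof.* Let $U$ be uniform on $[0,1)$ and independent of $(N_t)$. Put $\sigma_i:=x(y_1+\dots+y_i)$ and

$$a_i:=\lfloor\sigma_i+U\rfloor-\lfloor\sigma_{i-1}+U\rfloor.$$

These numbers add up to $x$. Given $(N_t)$, the variable $a_i$ has mean $xy_i$ and takes only the values $\lfloor xy_i\rfloor$ and $\lceil xy_i\rceil$. Thus $(a_i-k)^+$ has conditional mean $(xy_i-k)^+$ for every $k\in\mathbb N_0$. By (2) the expected cost is $x\sum_{k<x}\gamma_kG(k/x)$, and by (3) we have $P_C(n,x)=x\sum_{k<x}\gamma_kg(k/x)$. □

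Next we study the constant (1). Let $I(u):=u\log u-u+1$ with $I(0)=1$. The series $I(1-v)=\sum_{i\ge2}v^i/(i(i-1))$ gives

$$\frac{v^2}{2(1-v/3)}\le I(1-v)\le v^2,\qquad0\le v\le1.\tag{5}$$

For $\mu>1$, the number $\zeta=\zeta(\mu)$ is the unique root in $(0,1)$ of $1-\zeta=e^{-\mu\zeta}$. It is strictly increasing in $\mu$. With $\nu=\nu(\mu):=1-\zeta(\mu)$ we have $\log\nu=-\mu\zeta$ and $\zeta'=\nu\zeta/(1-\mu\nu)$, and therefore

$$\frac1\zeta=\frac{1-\mu\nu}{I(\nu)},\qquad\Big(\frac1\zeta\Big)'=-\frac{\nu}{I(\nu)}.\tag{6}$$

Let $\kappa(\eta)$ be the expression in braces in (1), and define

$$S(\eta):=\int_0^1\frac{\log(1/u)}{u}\,\frac{\nu(\eta/u)}{I(\nu(\eta/u))}\,du,\qquad\eta>1.$$

**Lemma 2.** *The function $S$ is continuous and decreases strictly from $\infty$ to $0$. The unique minimizer $\eta^*>1$ of $\kappa$ is given by $S(\eta^*)=1$. Moreover $2.15\le\kappa^*\le2.25$.*

*Proof.* We first show

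$$\frac1{2(\mu-1)}+\frac23\ \le\ \frac1{\zeta(\mu)}\ \le\ 1+\frac1{2\mu\log\mu}.\tag{7}$$

With $w:=\mu\zeta$ we have $\mu=w/(1-e^{-w})$ and $1/\zeta=1+1/(e^w-1)$. The left inequality is equivalent to

$$(2w-5)e^{2w}+(4w+4)e^w+1\ge0.$$

This function vanishes at zero, and for $i\ge1$ its $i$-th derivative at zero is $(i-5)2^i+4i+4\ge0$. For the right inequality note that $\mu\le e^{w/2}$, since $\sinh(w/2)\ge w/2$. Hence $e^w-1=we^w/\mu\ge w\mu\ge2\mu\log\mu$.

Since $\nu(\eta/u)\le e^{-\zeta(\eta)/u}$, dominated convergence and (6) show that $S$ is finite and continuous, that $S(\infty)=0$ and that $\kappa'=1-S$. As $\nu/I(\nu)$ is strictly increasing in $\nu\in(0,1)$, the function $S$ is strictly decreasing. By (5) and (7) we have $I(\nu)\le\zeta^2\le4(\mu-1)^2$. So for $\eta=1$ the integrand of $S$ is at least of order $1/(1-u)$ near $u=1$, and $S(1+)=\infty$. By monotone convergence $\kappa$ is continuous at $1$. This proves the statement on $\eta^*$.

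The right inequality in (7) gives $\kappa^*\le\kappa(1)\le2+\int_0^1(u/2)\,du=2.25$.

For the lower bound write $\eta^*=1+\varepsilon$. Since $\kappa^*\ge2+\varepsilon$, we may assume $\varepsilon\le0.15$. We use $1/\zeta\ge1$ for $u<0.4$, the left inequality in (7) for $u\ge0.4$, and $u\log(1/u)\le1-u$:

$$\kappa^*\ge2+\varepsilon+\int_{0.4}^1\Big(\frac{u}{2(1-u+\varepsilon)}-\frac13\Big)\log\frac1u\,du\ \ge\ 2+c_0+\varepsilon-\frac\varepsilon2\log\Big(1+\frac{0.6}\varepsilon\Big).$$

Here $c_0$ is the value of the integral at $\varepsilon=0$, namely

$$c_0=\frac12\sum_{i\ge1}\frac{0.6^i}{i^2}-\frac56\,(0.6+0.4\log0.4)>0.169.$$

The tangent inequality $\log y\le2+e^{-3}y$ now yields $\kappa^*\ge2.169-0.375\,e^{-3}>2.15$. □

*Remark 1.* Numerical integration gives $\eta^*\approx1.025$ and $\kappa^*\approx2.185$. Only the bounds of Lemma 2 are used in the proofs.

For $n\ge15$ we will construct a plan whose sales are all at most $1/J$, where the random integer $J$ is more favourable than $M$. Define the real number $m$ by

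$$m-\sqrt{\pi m/2}-1.3=n.\tag{8}$$

Then $m>22$. Let

$$f(u):=e^{-mI(u/m)}=e^{-m}\Big(\frac{em}u\Big)^u\quad\text{for }0\le u\le m,\qquad f(u):=1\quad\text{for }u\ge m.$$

**Lemma 3.** *Let $n\ge15$, and let $J$ take values in $\mathbb N$ with $\mathbb P(J\le r)=f(r+1)$ for $r\in\mathbb N$. Then*

$$\mathbb E(t-J)^+\le\mathbb E(t-M)^+,\qquad t\in\mathbb R.$$

*Proof.* *Step 1: $\mathbb EJ\ge\mathbb EM$.* Let $Y\ge0$ have distribution function $f$. Then $J$ is distributed as $\max(1,\lfloor Y\rfloor)$. We can realize $Y$ such that $mI(Y/m)=\min(\xi,m)$ with a standard exponential variable $\xi$. By (5), $D:=m-Y$ satisfies $D^2\le2\xi(m-D/3)$. Thus

$$D\le\sqrt{2m\xi+\xi^2/9}-\frac\xi3\le\sqrt{2m\xi}-\frac\xi3+\frac{\xi^{3/2}}{18\sqrt{2m}}.$$

Taking expectations and using $m>22$ we obtain $\mathbb EY\ge m-\sqrt{\pi m/2}+0.32$.

Apart from an atom at zero, $Y$ has the density $\varphi(u)=f(u)\log(m/u)$ on $(0,m)$, and

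$$\varphi'(u)=\big(u\log^2(m/u)-1\big)f(u)/u.$$

The function $u\log^2(m/u)$ is unimodal with maximum $4m/e^2>1$ at $m/e^2$. Hence $\varphi'>0$ exactly on one interval. At its right endpoint $\bar u\ge m/e^2$ we have $\varphi(\bar u)\le\bar u^{-1/2}\le e/\sqrt m$. Writing $\{u\}$ for the fractional part and integrating by parts,

$$\mathbb E\{Y\}-\frac12\le\int_0^m\Big(\{u\}-\frac12\Big)\varphi(u)\,du=\frac12\int_0^m\{u\}(1-\{u\})\varphi'(u)\,du\le\frac e{8\sqrt m}<0.08.$$

Therefore $\mathbb EJ\ge m-\sqrt{\pi m/2}-0.26>n+1=\mathbb EM$.

*Step 2: The distribution functions cross once.* For real $r>0$ put

$$F(r):=\frac1{\Gamma(r)}\int_n^\infty t^{r-1}e^{-t}dt,\qquad\Delta(r):=F(r)-f(r+1).$$

For integers $r$ we have $F(r)=\mathbb P(M\le r)$. Clearly $\Delta(r)<0$ for $r\ge m-1$. Also $\Delta(1)>0$, since this is equivalent to $\sqrt{\pi m/2}+1.3>2\log(em/2)$. The latter holds at $m=22$, and from there on the left side grows faster.

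Let $q(v):=mve^{1-v}$, and for $0<t<m$ let $v_-(t)<1<v_+(t)$ be the two solutions of $q(v)=t$. For $0<r\le m-1$, the Gamma integral and Fubini's theorem give

$$\Gamma(r)f(r+1)=\frac{e^{-m}}r\int_0^\infty q(v)^{r+1}\frac{dv}v=\int_0^mt^{r-1}W(t)\,dt,$$

where

$$W(t):=e^{-m}\int_{v_-(t)}^{v_+(t)}\frac{q(v)}v\,dv.$$

From $q'(v)=q(v)(1-v)/v$ we get

$$W'(t)=-e^{-m}\Big(\frac1{v_+(t)-1}+\frac1{1-v_-(t)}\Big),$$

which is decreasing in $t$. So $W$ is positive and concave, and the set where $t+\log W(t)>0$ is an interval. Consequently

$$\psi(t):=e^{-t}1_{\{t>n\}}-W(t)1_{\{t<m\}}$$

is negative on $(0,n)$ and on at most one further interval. In particular it has at most three sign changes.

We now use the variation diminishing property of the kernel $t^{r-1}$, i.e. Descartes' rule of signs (see [13]): an absolutely convergent transform $\Theta(r)=\int_0^\infty t^{r-1}\psi(t)\,dt$, $r>0$, has no more sign changes than $\psi$. Here $\Theta=\Gamma\cdot\Delta$ on $(0,m-1]$, and $\Theta(0+)=-\infty$ because $W(0+)>0$. If $\Delta(r)<0<\Delta(r')$ for some $1<r<r'<m-1$, then $\Theta$ would have the signs $-,+,-,+,-$ at $0+,1,r,r',m-1$. This is impossible.

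Thus $\Delta(1),\Delta(2),\dots$ is first nonnegative and then nonpositive. For $t\in\mathbb N$ we have

$$\mathbb E(t-M)^+-\mathbb E(t-J)^+=\sum_{r=1}^{t-1}\Delta(r).$$

These sums first increase from zero and then decrease to $\mathbb EJ-\mathbb EM\ge0$, so they are nonnegative. Both expectations vanish for $t\le1$ and are linear between integers, which completes the proof. □

The plan compares its sales with a linear schedule and enlarges its blocks whenever the lag reaches a new critical level. Let $\ell$ be the largest integer strictly below $m$, and put

$$\rho(m):=\min_{j=2,\dots,\ell}\Big\{j\log\frac{em}j+\frac{\eta^*m}j\Big\}.$$

**Lemma 4.** *Let $n\ge15$ and $s\ge\kappa^*m-\rho(m)$. There are a plan on $[0,s]$ and a random variable $J$ distributed as in Lemma 3 such that:*

a) *The sequence $y_1,\dots,y_{N_s+1}$ is unimodal and bounded by $1/J$.*

b) *The plan satisfies (4).*

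c) *If $s\ge\kappa^*m$, then the closing sale is zero on $\{J\ge2\}$.*

*Proof.* Let $L:=\eta^*m$ and $\zeta_j:=\zeta(L/j)$. Define levels $0=z_{\ell+1}<z_\ell<\dots<z_2$ by

$$z_j-z_{j+1}:=\frac1{\zeta_j}\log\frac{f(j+1)}{f(j)},\qquad j=2,\dots,\ell.$$

We construct a PDMP $(Z_t,J_t)_{t\ge0}$ which starts in $(0,\ell)$. We call $Z_t$ the *lag* and $J_t$ the *stage*. In stage $j$, an order of size $1/j$ is placed at every jump of $N$. If $O_t$ is the sum of all orders up to time $t$, the lag is

$$Z_t:=t-LO_t.$$

Stage $j\ge2$ ends, and stage $j-1$ begins, when the lag reaches $z_j$. Stage 1 never ends. The plan executes the orders up to time $s$ as far as the inventory permits, and then sells the rest. The process $(Z_t,J_t)$ itself runs forever, and we put $J:=\lim_{t\to\infty}J_t$.

The lag has no upward jumps, so stage $j\ge2$ begins exactly at $z_{j+1}$. During this stage $e^{\zeta_jZ_t}$ is a bounded martingale, because $\zeta_j+e^{-\zeta_jL/j}-1=0$. If the stage never ends, then $Z_t\to-\infty$, because $L/j>1$. By optional stopping, the conditional probability that the stage ends is

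$$e^{-\zeta_j(z_j-z_{j+1})}=f(j)/f(j+1).$$

Since $f(\ell+1)=1$, the strong Markov property gives $\mathbb P(J\le r)=f(r+1)$ for all $r\in\mathbb N$.

Next we bound the levels. We have $(\log f)'(u)=\log(m/u)$ on $(0,m)$, and $\zeta_i\ge\zeta(L/u)$ for $i\le u\le m$. Hence

$$z_j\le-\log f(j)+\int_0^m\Big(\frac1{\zeta(L/u)}-1\Big)\log\frac mu\,du=\kappa^*m-L-j\log\frac{em}j.\tag{9}$$

Suppose $J_s=j\ge2$. Then $Z_s<z_j$, so that $O_s>(s-z_j)/L$. By (9) the right side is at least $1-1/j$, and it is at least $1$ if $s\ge\kappa^*m$. This proves c) and shows that the closing sale is at most $1/J_s$. The latter bound is trivial if $J_s=1$.

All earlier sales are also at most $1/J_s\le1/J$. The orders increase, and all nonzero sales except possibly the last equal the corresponding orders. This proves a).

Finally, $(y-\theta)^+\le y(1-\theta J)^+$ for $0\le y\le1/J$. Summing over the sales gives $G(\theta)\le\mathbb E(1-\theta J)^+$, and b) follows from Lemma 3. □

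For short horizons a constant block size, as in [7, Lemma 2.2], is enough.

**Lemma 5.** *Let $0<n\le15$, $s\ge2.15\,n$ and $b:=2+0.94\,n$. The plan which sells $1/b$ at each jump, as far as the inventory permits, satisfies (4).*

*Proof.* For $\theta\ge1/b$ only the closing sale contributes to $G$. Using $y^+\le e^{y-1}$ and $2.15(1-e^{-1})>1.359$, we obtain

$$G(\theta)=\frac1b\,\mathbb E\big(b(1-\theta)-N_s\big)^+\le\Phi(\theta):=\frac1b\exp\big(b(1-\theta)-1-1.359\,n\big).$$

By convexity $e^{-0.419n}\le1-0.06\,n$ on $[0,15]$. Together with Jensen's inequality this gives

$$\Phi(1/b)\le1-(n+1)/b\le g(1/b).\tag{10}$$

Since $G$ is convex and $G(0)=1$, it follows that $G(\theta)\le1-(n+1)\theta\le g(\theta)$ on $[0,1/b]$.

The function $g$ is linear between the points $1/j$, and $G(1)=g(1)=0$. By convexity of $G$ it remains to show $\Phi(1/j)\le g(1/j)$ for the integers $2\le j\le b$.

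Fix $j\in\{2,\dots,16\}$ and let $n$ vary in $[(j-2)/0.94,\,15]$. Then $\log\Phi(1/j)$ is convex in $n$. On the other hand

$$j\,g(1/j)=\mathbb E(j-1-N_n)^+=\int_n^\infty\!\int_t^\infty\frac{v^{j-2}e^{-v}}{(j-2)!}\,dv\,dt$$

is log-concave in $n$, because tail integrals of log-concave functions are log-concave [14]. So it suffices to check the two endpoints. At the left endpoint $j=b$, and (10) applies. At $n=15$ we have

$$e^{15}\Phi(1/j)=\frac{e^{9.715-16.1/j}}{16.1},\qquad e^{15}g(1/j)=\frac1j\sum_{i=0}^{j-2}(j-1-i)\frac{15^i}{i!}.$$

Both expressions increase in $j$, and they satisfy the following bounds.

| $j$ | 2 | 3 | 4 | 5 | 6 to 16 |
|---|---|---|---|---|---|
| $e^{15}\Phi(1/j)\le$ | 0.33 | 4.9 | 19 | 42 | 380 |
| $e^{15}g(1/j)\ge$ | 0.5 | 5.6 | 36 | 167 | 606 |

This proves the claim. □

We can now prove the two main results.

**Theorem 1.** *For every $n>0$ and $x\in\mathbb N$ there is a randomized policy on $[0,\kappa^*n]$, depending only on $n$ and $x$, whose expected cost is at most $P_C(n,x)$ for every cost function $C$. In particular*

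$$V_C(\kappa^*n,x)\le P_C(n,x)\le V_C(n,x)\qquad\text{and}\qquad K(n)\le\kappa^*n.$$

*Proof.* For $n\le15$ this follows from Lemmas 1, 2 and 5. For $n\ge15$ it follows from Lemmas 1 and 4 once we know that $\kappa^*(m-n)\le\rho(m)$. By (8) and Lemma 2,

$$\frac{\kappa^*(m-n)}{\sqrt m}\le2.25\Big(\sqrt{\pi/2}+\frac{1.3}{\sqrt{22}}\Big)<3.45.$$

Substituting $j=v\sqrt m$ and using $\eta^*>1$, it suffices to show

$$h(v):=v\log\frac{e\sqrt m}v+\frac1v\ge3.45,\qquad0<v\le\sqrt m.$$

On $(0,1]$ we have $h(v)\ge v(2.545-\log v)+1/v$. This function is convex there. At $v=0.73$ its value exceeds $3.457$ and its slope lies in $(-0.017,0)$, so it exceeds $3.45$ on $(0,1]$. On $[1,\sqrt m/e]$ we have $h'(v)=\log(\sqrt m/v)-v^{-2}\ge0$. On $[\sqrt m/e,\sqrt m]$ the first term of $h$ is increasing, hence at least $2\sqrt{22}/e>3.45$. □

**Theorem 2.** *The following statements hold:*

a) *Let $\varepsilon>0$. For all sufficiently large $n$ there are an inventory $x$ and a strictly increasing, strictly convex cost function $C$, both depending on $n$, such that*

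$$V_C(s,x)>e^{\sqrt n}P_C(n,x)\qquad\text{for all }s\le\kappa^*n-(1+\varepsilon)\sqrt{2\eta^*n\log n}.$$

b) *As $n\to\infty$,*

$$K(n)=\kappa^*n-(1+o(1))\sqrt{2\eta^*n\log n}.$$

*In particular $\sup_{n>0}K(n)/n=\kappa^*$.*

*Proof.* a) Let $p:=\lfloor n\rfloor$, $x:=(p+1)!$ and

$$C(a):=\Big(\frac ax\Big)^2+\sum_{j=2}^{p+1}\frac{(a/x-1/j)^+}{g(1/j)}.\tag{11}$$

All kinks $x/j$ are integers. By (3), each term of the sum contributes exactly one to $P_C(n,x)$, and the square contributes at most one. So $p\le P_C(n,x)\le p+1$.

*Step 1: A market which dries up.* Put

$$\delta:=\sqrt n\,(\log n)^{1/4},\qquad j_1:=\Big\lceil\sqrt{2\eta^*n/\log n}\,\Big\rceil,$$

and let $j_0$ be the largest integer $j\le n$ with $nI(j/n)\ge\delta$. Write $u_i:=j_i/n$. Then $u_1\to0$, $u_0\to1$, and $\delta\le nI(u_0)\le\delta+1$ for large $n$. By Lemma 2 we can choose $\eta>\eta^*$ with

$$S(\eta)=1-\frac1{j_1}-\frac\delta n,\tag{12}$$

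and $\eta\to\eta^*$ as $n\to\infty$. Let $\nu_u:=\nu(\eta/u)$. Since $\nu_u\le e^{-\zeta(\eta^*)/u}$, both $1/I(\nu_u)$ and $\nu_u/u^2$ are bounded, uniformly in $n$ and $u\in(0,1]$. Define

$$t(u):=n\int_u^{u_0}\frac{\log(1/v)}{I(\nu_v)}\,dv\quad(u_1\le u\le u_0),\qquad s_0:=t(u_1)=O(n),$$

and let $u(t)$ be the inverse of the decreasing function $t(u)$. Let $\mathbb Q$ be the measure under which $N$ is a Poisson process on $[0,s_0]$ with intensity $\nu_{u(t)}$.

By (6) and (12),

$$\int_0^1\frac{\log(1/u)}{I(\nu_u)}\,du=\kappa(\eta)-\eta+\eta S(\eta)\ge\kappa^*-\frac\eta{j_1}-\frac{\eta\delta}n.$$

The part of the integral over $[u_0,1]$ is $O(I(u_0))=O(\delta/n)$. The part over $[0,u_1]$ is $(1+o(1))u_1\log(e/u_1)$. Therefore

$$s_0\ge\kappa^*n-(1+o(1))\Big(\frac{\eta^*n}{j_1}+j_1\log\frac{en}{j_1}\Big)-O(\delta)=\kappa^*n-(1+o(1))\sqrt{2\eta^*n\log n}.$$

As $V_C$ decreases in $s$, it suffices to prove $V_C(s_0,x)>e^{\sqrt n}P_C(n,x)$ for large $n$. Suppose this fails for arbitrarily large $n$. For each such $n$, fix a nonrandomized policy on $[0,s_0]$ with expected cost at most $3ne^{\sqrt n}$.

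*Step 2: The policy cannot afford large sales.* Let $A$ be its largest sale as a fraction of $x$, including the closing sale. For $1\le j\le p$, the cost on $\{A\ge1/j\}$ is at least $[\,j(j+1)\,g(1/(j+1))\,]^{-1}$. The Chernoff bound gives $g(1/(j+1))\le\mathbb P(N_n\le j)\le e^{-nI(j/n)}$. By Markov's inequality, for large $n$,

$$\mathbb P(A\ge1/j)\le e^{2\sqrt n-nI(j/n)},\qquad j=1,\dots,p.\tag{13}$$

The logarithm of $d\mathbb Q/d\mathbb P$ on the history up to time $t$ is

$$\Lambda_t=\int_0^tI(\nu_{u(r)})\,dr+\int_0^t\log\nu_{u(r)}\,\big(dN_r-\nu_{u(r)}dr\big).$$

At $t=t(u)$ the first term equals $nI(u)-nI(u_0)\le nI(u)-\delta$. The second term is a $\mathbb Q$-martingale with variance at most $s_0$, since $\nu\log^2\nu\le1$ on $(0,1)$. By Doob's inequality it stays below $\delta/2$ with $\mathbb Q$-probability at least $1-4s_0/\delta^2\to1$.

For $j_1\le j\le j_0$ let $B_j$ be the event that some single sale in $[0,t(j/n)]$ is a fraction of at least $1/j$. For $j=j_1$ this includes the closing sale. The event $B_j$ is determined at time $t(j/n)$, so (13) gives

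$$\mathbb Q\big(B_j,\ \Lambda_{t(j/n)}\le nI(j/n)-\delta/2\big)\le e^{2\sqrt n-\delta/2}.$$

Summing over at most $n$ values of $j$, we conclude that $\mathbb Q(\bigcup_jB_j)\to0$.

*Step 3: Small sales do not clear the inventory.* Outside $\bigcup_jB_j$, the fraction sold at a jump time $t$ is less than $1/\lfloor nu(t)\rfloor$, and the closing sale is less than $1/j_1$. All fractions add up to one, so with $\mathbb Q$-probability tending to one

$$\Sigma:=\int_0^{s_0}\frac{dN_t}{\lfloor nu(t)\rfloor}>1-\frac1{j_1}=S(\eta)+\frac\delta n.\tag{14}$$

For $y\ge1$ we have $1/\lfloor y\rfloor\le1/y+2/y^2$ and $1/\lfloor y\rfloor\le2/y$. Moreover,

$$\int_0^{s_0}\frac{\nu_{u(t)}}{nu(t)}\,dt=\int_{u_1}^{u_0}\frac{\nu_u\log(1/u)}{u\,I(\nu_u)}\,du\le S(\eta),\qquad\int_0^{s_0}\frac{\nu_{u(t)}}{(nu(t))^2}\,dt=O(1/n).$$

Hence under $\mathbb Q$ the variable $\Sigma$ has mean at most $S(\eta)+O(1/n)$ and variance $O(1/n)$. Since $\delta/\sqrt n\to\infty$, Chebyshev's inequality shows that the $\mathbb Q$-probability of (14) tends to zero. This contradiction proves a).

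b) The lower bound for $K(n)$ follows from a). By Lemmas 1 and 4 we have $K(n)\le\kappa^*m-\rho(m)$, where $m=n+O(\sqrt n)$. For $j\le\sqrt m\log m$, the inequality of arithmetic and geometric means gives

$$j\log\frac{em}j+\frac{\eta^*m}j\ge2\sqrt{\eta^*m\big(\tfrac12\log m-\log\log m\big)}.$$

For larger $j\le m$ the first term alone is at least $\sqrt m\log m$. So $\rho(m)\ge(1-o(1))\sqrt{2\eta^*n\log n}$, which gives the upper bound. The last claim follows together with Theorem 1. □

*Remark 2.* Theorem 2 is a worst-case statement. For a particular cost function a smaller factor than $\kappa^*$ may suffice.

## 4 Applications

The lag process bounds the sales along every path. We draw two consequences from this.

### 4.1 A Risk-Averse Seller

Suppose the agent evaluates her total cost through an increasing convex function $\Psi:\mathbb R_+\to\mathbb R$. The clairvoyant agent still splits evenly, because this minimizes her cost on every path. If her horizon is at least 15, the same factor suffices and no randomization is needed.

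**Theorem 3.** *Let $n\ge15$ and $x\in\mathbb N$. There is a nonrandomized policy on $[0,\kappa^*n]$, depending only on $n$ and $x$, such that*

$$\mathbb E\,\Psi\Big(\sum_iC(a_i)\Big)\le\mathbb E\,\Psi\big(H_C(M,x)\big)$$

*for every cost function $C$ and every increasing convex $\Psi$.*

*Proof.* By the proof of Theorem 1, Lemma 4 applies with $s=\kappa^*n$. Round its plan as in Lemma 1, with $U=0$, and fix $k\in\mathbb N_0$. By unimodality the indices with $xy_i>k$ are consecutive. We have $a_i\ge k$ for these indices and $a_i\le k$ for all others. Rounding changes a sum of consecutive sales by less than one. Hence

$$\sum_i(a_i-k)^+<\sum_i(xy_i-k)^++1\le(x-kJ)^++1.$$

Both outer expressions are integers, so

$$\sum_i(a_i-k)^+\le(x-kJ)^+.\tag{15}$$

By (2) and (3) the total cost is at most $H_C(J,x)$. The function $j\mapsto\Psi(H_C(j,x))$ is bounded, decreasing and convex on $\mathbb N$. It is therefore a constant plus a nonnegative combination of the functions $j\mapsto(t-j)^+$, and Lemma 3 applies. □

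### 4.2 Sequential Allocation without a Closing Sale

Now suppose that $x$ units can be spent at the Poisson times, and that units left at the horizon are lost. Spending $a$ units at once earns $R(a)$, where $R:\mathbb N_0\to\mathbb R_+$ is increasing and concave with $R(0)=0$. An example is the fighter problem of [5] in the case where the fighter cannot be shot down.

Let $V^R(s,x)$ be the maximal expected reward with horizon $s$, and let $P^R(n,x)$ be that of a clairvoyant agent with horizon $n$. Define

$$K_0(n):=\inf\{s\ge0\mid V^R(s,x)\ge P^R(n,x)\text{ for all }x\text{ and }R\}.$$

**Theorem 4.** *For the allocation problem, $\lim_{n\to\infty}K_0(n)/n=\kappa^*$.*

*Proof.* On $\{0,\dots,x\}$ every $R$ is a nonnegative combination of the functions $\min(a,k)$, $k=1,\dots,x$. The even split is optimal for all of them at once, and it earns $\min(x,kN_n)$.

Let $n\ge15$ and $s=\kappa^*m$, and use the plan of Lemma 4 rounded with $U=0$. The proof of (15) applies unchanged. On $\{J\ge2\}$ nothing is left at the horizon, by Lemma 4 c), so that $\sum_{i\le N_s}\min(a_i,k)\ge\min(x,kJ)$. Thus in all cases this sum is at least

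$$\min\big(x,k(J-1)\big)=x-k\,(x/k+1-J)^+.$$

By Lemma 3 its expectation is at least $\mathbb E\min(x,kN_n)$. Hence $K_0(n)\le\kappa^*m=\kappa^*n+O(\sqrt n)$.

For the converse take $x$ and $C$ from (11), and put

$$R(a):=\sum_{j=2}^{p+1}\frac{\min(a/x,1/j)}{g(1/j)},\qquad B:=\sum_{j=2}^{p+1}\frac1{g(1/j)}.$$

Then $R(a)=Ba/x+(a/x)^2-C(a)$. Granting a closing sale can only increase the reward, so

$$V^R(s,x)\le B+1-V_C(s,x).$$

For $j\ge2$ we have $\mathbb P(N_n\le j-1)\le(n+1)\,\mathbb P(N_n\le j-2)$, and therefore $\mathbb E(j-N_n)^+\le(n+2)\,\mathbb E(j-1-N_n)^+$. This gives

$$P^R(n,x)=B-\sum_{j=2}^{p+1}\frac{\mathbb E(1-N_n/j)^+}{g(1/j)}\ge B-n(n+2).$$

If $0<c<\kappa^*$, the proof of Theorem 2 a) shows that $V_C(cn,x)>e^{\sqrt n}$ for large $n$. Hence $V^R(cn,x)<P^R(n,x)$, and since $V^R$ increases with the horizon, $K_0(n)\ge cn$ for large $n$. □

## References

1. Albrecher, H. and Hipp, C.: Lundberg's risk process with tax. Blätter DGVFM **28** (2007) 13–28
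2. Alijani, R., Banerjee, S., Gollapudi, S., Munagala, K. and Wang, K.: Predict and match: prophet inequalities with uncertain supply. arXiv:2001.06779
3. Azar, Y. and Biran, I.: Competition complexity of min-prophet inequalities. arXiv:2611.39782
4. Azéma, J. and Yor, M.: Une solution simple au problème de Skorokhod. Séminaire de Probabilités XIII, Lecture Notes in Math. **721** (1979) 90–115
5. Bartroff, J. and Samuel-Cahn, E.: The fighter problem: optimal allocation of a discrete commodity. Adv. Appl. Probab. **43** (2011) 121–130
6. Bäuerle, N. and Rieder, U.: Optimal control of piecewise deterministic Markov processes with finite time horizon. In: Modern Trends in Controlled Stochastic Processes. Luniver Press, 2010
7. Bayraktar, E. and Ludkovski, M.: Optimal trade execution in illiquid markets. Math. Finance **21** (2011) 681–701. Lemma numbers refer to arXiv:0902.2516
8. Brustle, J., Correa, J., Dütting, P., Ezra, T., Feldman, M. and Verdugo, V.: The competition complexity of prophet inequalities. arXiv:2402.11084
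9. Brustle, J., Correa, J., Dütting, P. and Verdugo, V.: The competition complexity of dynamic pricing. Math. Oper. Res. **49** (2024)
10. Bulow, J. and Klemperer, P.: Auctions versus negotiations. Amer. Econom. Rev. **86** (1996) 180–194
11. Goel, A. and Meyerson, A.: Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica **44** (2006) 301–323
12. Kalyanasundaram, B. and Pruhs, K.: Speed is as powerful as clairvoyance. J. ACM **47** (2000) 617–643
13. Karlin, S.: Total positivity, Vol. I. Stanford University Press, Stanford, 1968
14. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34** (1973) 335–343
15. Qin, J., Vardi, S. and Wierman, A.: Minimization fractional prophet inequalities for sequential procurement. Math. Oper. Res. **49** (2024) 928–947
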